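# SHARP SAMPLE SIZE CONDITIONS FOR DIRECT SEARCH METHODS WITH REUSED SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A direct search method for simulation optimization can draw a fresh sample at each iteration or keep enlarging one sample. We study the second option when the sample size is the running maximum of $ck^\alpha/\Delta_k^\gamma$, where $\Delta_k$ is the step length, $\alpha\ge0$ and $\gamma\ge2$. The objective is smooth and bounded below, the forcing function has exponent $q>1$, and the expansion and contraction factors $\phi$ and $\theta$ are constant. We ask when sub-Gaussian noise guarantees that a subsequence of the gradients tends to zero almost surely. If $\ln\phi/\ln\theta$ is rational, it suffices that $\alpha>0$ or $\gamma>2$. If it is irrational, coordinate search in two or more variables has the guarantee if and only if $\alpha>1$, or $\gamma>2$ and $\gamma\ge2+q(1-\alpha)$. In this second setting no exponents suffice if the noise is only assumed to have uniformly bounded moments of every order.

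## 1 INTRODUCTION

We are concerned with the problem

$$\min_{x\in\mathbb R^p}\ \{F(x):=E[f(x,\xi)]\},\tag{1}$$

in which $F$ is smooth but can be observed only by simulating $f$. Given independent copies $\xi^1,\xi^2,\dots$ of $\xi$, write

$$\bar F^N(x)=\frac1N\sum_{i=1}^Nf(x,\xi^i).$$

A variable-number sample-path method takes its $k$th step on an average of $N_k$ observations and lets $N_k$ grow (Homem-de-Mello 2003, Deng and Ferris 2009).

Kim and Zhang (2010) combined this idea with generating set search (GSS). Their convergence analysis asks for summable probabilities of wrong decisions, and it led them to propose the rules

$$N_k=ck^\alpha/\Delta_k^2\quad(\alpha>1)\qquad\text{and}\qquad N_k=c\ln(k)/\Delta_k^2.\tag{2}$$

Their algorithm may either draw a fresh sample or reuse all earlier observations. The estimates behind (2), however, treat the sample as independent of the current iterate, which is true only for the first option.

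Later analyses of stochastic direct search also assume that estimates are accurate conditionally on the past (Audet et al. 2021, Dzahini 2022). With a quadratic forcing function they use of order $\Delta_k^{-4}$ fresh observations. Rinaldi, Vicente, and Zeffiro (2024) obtained $\Delta_k^{-2q}$ for forcing exponents $1<q\le2$ under a moment condition. For trust-region methods, Ha, Shashaani, and Pasupathy (2024) recommend reusing random numbers across iterations and leave the analysis open. Shashaani, Cartis, and Dzahini (2026) analyze reuse within one iteration, under a regularity condition on the increments of the noise.

This paper determines how far (2) can be improved when the sample is reused. We consider running maxima of $ck^\alpha/\Delta_k^\gamma$ with $\alpha\ge0$ and $\gamma\ge2$, a forcing function $\kappa t^q$, and constant step factors $\phi\ge1>\theta$. The objective is bounded below and has a Lipschitz gradient. Convergence means that $\liminf_k\|\nabla F(x_k)\|=0$ with probability one (w.p.1). The decisive condition is

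$$\alpha>1,\qquad\text{or}\qquad\gamma>2\ \text{ and }\ \gamma\ge2+q(1-\alpha).\tag{3}$$

- Under sub-Gaussian noise, (3) implies convergence. If $\ln\phi/\ln\theta$ is rational, every $(\alpha,\gamma)\ne(0,2)$ gives convergence (Theorem 5).
- Suppose that $\ln\phi/\ln\theta$ is irrational, as for $\phi=3/2$ and $\theta=1/2$, and that $p\ge2$. If (3) fails, then for every objective and every nonstationary starting point, some bounded noise makes coordinate search converge to a nonstationary point with probability close to one (Theorem 9).
- In the same setting, noise with uniformly bounded moments of every order can do this for all $\alpha$ and $\gamma$ (Theorem 9).

Thus, in the irrational case with sub-Gaussian noise, the restriction $\alpha>1$ in (2) is exactly what is needed, and the logarithmic rule fails. With fresh samples any $\alpha>0$ would do. In the same case, the rule $c/\Delta_k^\gamma$ needs exactly $\gamma\ge q+2$, so the exponent $2q$ does not carry over to reused samples when $q<2$.

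Several of our tools come from adaptive data analysis. The upper bounds refine the description-length argument of Dwork et al. (2015). Blum and Hardt (2015) used a required margin of improvement to limit overfitting, and our bounded noise uses a variant of their boosting attack. Zrnic and Hardt (2019) store a whole transcript in a real number, and Amir, Koren, and Livni (2021) make gradient descent overfit in high dimension. Here a fixed method in the plane has to carry out the attack forever, on a growing sample, with its position as its only memory. Audet (2004) showed that rationality conditions are needed for deterministic pattern search. Sufficient decrease removes that need, and our results show that an arithmetic condition returns when samples are reused.

Section 2 recalls GSS and Section 3 states the sampled algorithm. Section 4 proves the sufficient conditions, and Section 5 constructs the counterexamples.

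## 2 DIRECT SEARCH METHOD

We use GSS (Kolda, Lewis, and Torczon 2003) with constant parameters. Fix a finite set $\mathcal D$ that positively spans $\mathbb R^p$, factors $\phi\ge1$ and $0<\theta<1$, and $\rho(t)=\kappa t^q$ with $\kappa>0$ and $q>1$. *Coordinate search* is the case $\mathcal D=\{\pm e_1,\dots,\pm e_p\}$.

At a point $x$ with step length $\Delta$, the *poll points* are $x+\Delta d$, $d\in\mathcal D$. A poll point is *acceptable* if its estimated value is lower than that of $x$ by more than $\rho(\Delta)$. The following bound is standard.

**Lemma 1.** *Let $\nabla F$ be Lipschitz. Suppose that the estimates at $x$ and at its poll points have errors at most $\eta$, and that no poll point is acceptable. Then*
$$\|\nabla F(x)\|\le C(\Delta+\Delta^{q-1}+\eta/\Delta),$$
*where $C$ does not depend on $x$, $\Delta$ or $\eta$.*

*Proof.* There is $c_0>0$, depending only on $\mathcal D$, such that some $d\in\mathcal D$ has $\nabla F(x)^Td\le-c_0\|\nabla F(x)\|$. For this $d$,
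$$-\rho(\Delta)-2\eta\le F(x+\Delta d)-F(x)\le-c_0\Delta\|\nabla F(x)\|+O(\Delta^2).\qquad\square$$

We call $\phi$ and $\theta$ *commensurable* if $\ln\phi/\ln\theta$ is rational, that is, if both are integer powers of one number $\lambda>1$. This includes $\phi=1$ and $\phi=1/\theta$.

## 3 THE GSS METHOD WITH REUSED SAMPLES

Let $\alpha\ge0$, $\gamma\ge2$ and $c>0$. Unless stated otherwise, $a_k=ck^\alpha$. The *logarithmic rule* has $a_k=c\ln k$ and $\gamma=2$.

> **I. Initialization.** Choose $x_1\in\mathbb R^p$ and $\Delta_1>0$. Put $N_0=1$.
>
> **II. Algorithm.** For $k=1,2,\dots$
>
> - **Step 1** Put $N_k=\max\{N_{k-1},\lceil a_k/\Delta_k^\gamma\rceil\}$. Estimate $F$ by $\bar F^{N_k}$, using $\xi^1,\dots,\xi^{N_k}$.
> - **Step 2**
>   (i) (Successful iteration) If there is an acceptable poll point, take one as $x_{k+1}$ and put $\Delta_{k+1}=\phi\Delta_k$.
>   (ii) (Unsuccessful iteration) If there is none, put $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta\Delta_k$.

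Figure 1: Algorithm 1, GSS with a reused sample.

The maximum in Step 1 means that observations are never discarded. The choice in Step 2(i) may be any measurable function of the observations so far. There is no stopping tolerance, since we study limits.

The *noise* is $\varepsilon(x,\xi)=f(x,\xi)-F(x)$. We write $\eta_k$ for the largest estimation error at $x_k$ and its poll points in iteration $k$.

## 4 THE ANALYSIS OF THE ALGORITHM

We use the following assumptions.

**A1.** $F$ is bounded below and $\nabla F$ is Lipschitz.

**A2.** For some $\sigma>0$, $E[e^{t\varepsilon(x,\xi)}]\le e^{\sigma^2t^2/2}$ for all $x$ and all real $t$.

**A3.** $\sup_xE|\varepsilon(x,\xi)|^j<\infty$ for every $j\ge1$.

Bounded noise satisfies A2, and A2 implies A3. If $Y_1,\dots,Y_n$ are independent and satisfy the bound in A2, Doob's inequality gives

$$P\Big(\max_{j\le n}|Y_1+\dots+Y_j|>t\Big)\le2e^{-t^2/(2n\sigma^2)}.\tag{4}$$

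In this section $C$ denotes a finite, possibly random, constant that does not depend on the iteration. For comparison, we first treat fresh samples.

**Proposition 2.** *Assume A1, A3 and $\alpha>0$. If Step 1 draws $N_k$ fresh observations, then $\liminf_k\|\nabla F(x_k)\|=0$ w.p.1.*

*Proof.* By the Marcinkiewicz–Zygmund inequality, applied conditionally on the past, each moment of $\sqrt{N_k}\,\eta_k$ is bounded in $k$. The Borel–Cantelli lemma gives $\eta_k\le k^{\alpha/(2\gamma)}N_k^{-1/2}$ eventually. Since $N_k^{-1/2}\le N_k^{-1/\gamma}\le(ck^\alpha)^{-1/\gamma}\Delta_k$, we get $\eta_k=o(\Delta_k)$.

If the lower limit were positive, Lemma 1 would give $\inf_k\Delta_k>0$. There would then be infinitely many successes, and each late one would lower $F$ by at least $\rho(\inf_k\Delta_k)/2$. This contradicts A1. □

We return to Algorithm 1. For $l\ge0$, *batch $l$* consists of the $\xi^i$ with $2^{l-1}<i\le2^l$. It is first used at iteration $\tau_l=\min\{k\ge1:N_k>2^{l-1}\}$. Iteration $k$ uses the batches up to $\ell_k=\lceil\log_2N_k\rceil$.

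**Proposition 3.** *Assume A2. W.p.1, for all $k$,*

$$\eta_k\le\frac{C}{\sqrt{N_k}}\sum_{l=0}^{\ell_k}2^{-(\ell_k-l)/2}\sqrt{R_{l,k}+\ln(k+2)},\tag{5}$$

*where $R_{l,k}=k-\tau_l+1$. In particular $\eta_k^2\le Ck/N_k$. For commensurable factors, (5) also holds with*

$$R_{l,k}=\Big(1+\max_{\tau_l\le j\le k}|\ln(\Delta_j/\Delta_{\tau_l})|\Big)\ln(k+2).\tag{6}$$

*Proof.* The event $\tau_l<\infty$ and the state $(\tau_l,x_{\tau_l},\Delta_{\tau_l})$ depend only on the batches before $l$. Condition on these batches. For an integer $R\ge1$, let $\mathcal Y_{l,R}$ be the set of all iterates and poll points that some sequence of decisions could produce, from this state, at an iteration $k$ with $R_{l,k}\le R$. We claim that $|\mathcal Y_{l,R}|\le e^{C_0R}$ for a deterministic $C_0$.

For the first choice of $R_{l,k}$ this holds because an iteration has at most $|\mathcal D|+1$ outcomes. For (6), the step lengths involved are $\Delta_{\tau_l}\lambda^i$ with $|i|\le J$, where $(J+1)\ln(k+2)=O(R)$. The points therefore have the form
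$$x_{\tau_l}+\Delta_{\tau_l}\sum_{|i|\le J}\sum_{d\in\mathcal D}n_{i,d}\lambda^id,\qquad n_{i,d}\in\{0,\dots,k\}.$$
There are $e^{O(R)}$ such points for each pair $(J,k)$, and $e^{O(R)}$ pairs. This proves the claim.

Apply (4) to the noise in batch $l$ at each point of $\mathcal Y_{l,R}$, with
$$t^2=2^{l+1}\sigma^2\big((C_0+1)R+2\ln(l+2)\big).$$
The probability that some partial sum exceeds $t$ in absolute value is at most $2e^{-R}(l+2)^{-2}$. This is summable over $(l,R)$, so w.p.1 there are finitely many exceptions, which we absorb in $C$.

Now add over the batches and divide by $N_k$. Since $\Delta_k\ge\Delta_1\theta^{k-1}$, we have $\ell_k=O(k)$, and (5) follows. □

The errors may exceed $\rho(\Delta_k)$, so an accepted step need not lower $F$. We follow the sample average instead.

**Proposition 4.** *Assume A1 and A2. If (3) holds or the factors are commensurable, then $\sum_k\Delta_k^q<\infty$ w.p.1.*

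*Proof.* Put $S_k=1+\sum_{j\le k}\Delta_j^q$. We first show that, for some $\nu\in(0,1)$,

$$\eta_k\le C\sqrt{S_k}\,N_k^{-\nu}.\tag{7}$$

Suppose that (3) holds. Then $h:=\alpha+\gamma/q>1$. Some $j\in[k/2,k]$ has $\Delta_j^q\le2S_k/k$, so $k^h\le CN_kS_k^{\gamma/q}$. Hence $k\le CS_kN_k^{1/h}$, and (7) follows from $\eta_k^2\le Ck/N_k$.

Suppose that the factors are commensurable. For $j\le k$ we have $(c/N_k)^{1/\gamma}\le\Delta_j\le S_k^{1/q}$, and hence $k\le S_k(N_k/c)^{q/\gamma}$. Then (5) and (6) give

$$\eta_k^2\le C\ln^2(2S_kN_k)/N_k,\tag{8}$$

which implies (7).

Adding the acceptance inequalities, we obtain
$$\sum_{j\le k\text{ successful}}\rho(\Delta_j)\le\bar F^{N_1}(x_1)-\inf F+\eta_k+\sum_{j=2}^k\big[\bar F^{N_j}(x_j)-\bar F^{N_{j-1}}(x_j)\big].$$
The $j$th bracket is at most
$$\frac1{N_j}\sum_{N_{j-1}<i\le N_j}\varepsilon(x_j,\xi^i)+\Big(1-\frac{N_{j-1}}{N_j}\Big)\eta_{j-1}.$$

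Both $x_j$ and $N_j$ are determined before the new observations are drawn. The first terms are therefore martingale differences, and their conditional variances add up to at most $\sigma^2\sum_ii^{-2}$. Their partial sums are bounded w.p.1.

For the second terms, use (7) and the inequality $1-t\le(1-t^\nu)/\nu$ on $[0,1]$. Their sum is at most $C\sqrt{S_k}\sum_j(N_{j-1}^{-\nu}-N_j^{-\nu})\le C\sqrt{S_k}$.

Finally, step lengths decrease geometrically along each run of unsuccessful iterations. So $S_k$ is at most a constant times one plus the sum of $\rho(\Delta_j)$ over the successes up to $k$. Thus $S_k\le C+C\sqrt{S_k}$, and $S_k$ is bounded. □

**Theorem 5.** *Assume A1 and A2. Suppose that (3) holds, or that the factors are commensurable and $(\alpha,\gamma)\ne(0,2)$. Then Algorithm 1 satisfies $\liminf_k\|\nabla F(x_k)\|=0$ w.p.1.*

*Proof.* By Proposition 4, $\Delta_k\to0$. Hence $N_k\to\infty$ and infinitely many iterations are unsuccessful. If the lower limit is positive, Lemma 1 gives

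$$\Delta_k\le C\eta_k\quad\text{for all large unsuccessful }k.\tag{9}$$

We contradict (9) in each case.

*Condition (3).* We have $\eta_k^2/\Delta_k^2\le Ck^{1-\alpha}\Delta_k^{\gamma-2}$. This tends to zero if $\alpha>1$. Otherwise $\gamma>2$, and the bound is at most $C(k\Delta_k^q)^{(\gamma-2)/q}$. Infinitely many $k$ satisfy $\Delta_{k+1}<\min_{j\le k}\Delta_j$. These iterations are unsuccessful, and along them
$$k(\theta\Delta_k)^q\le2\sum_{k/2\le j\le k}\Delta_j^q\to0.$$

*Commensurable factors, $\gamma>2$.* By (8), $\eta_k=o(N_k^{-1/\gamma})=o(\Delta_k)$.

*Commensurable factors, $\gamma=2$, $\alpha>0$.* We claim that $c\le\Delta_j^2N_j\le Cj^{1+\alpha}$. The lower bound is Step 1. If $\phi=1$, then $N_j=\lceil cj^\alpha/\Delta_j^2\rceil$, which gives the upper bound. If $\phi>1$, let $j+i$ be the first unsuccessful iteration with $i\ge0$. For large $j$, (9) and Proposition 3 give $\phi^{2i}\Delta_j^2\le C(j+i)/N_j$, so $\Delta_j^2N_j\le Cj$.

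For $\tau_l\le j\le k$ we have $2^{l-1}<N_j\le2^{\ell_k}$. By the claim, (6) is at most $C(1+\ell_k-l)\ln^2(k+2)$. Hence $\eta_k^2\le C\ln^2(k+2)/N_k=o(\Delta_k^2)$. □

## 5 THE COUNTEREXAMPLES

Throughout this section we use coordinate search with $p\ge2$, and $r=\ln\phi/\ln\theta$ is irrational. In particular $\phi>1$. We fix $F$ satisfying A1 and $x_1$ with $\nabla F(x_1)\ne0$. After permuting and reflecting coordinates, $\partial_1F(x_1)>0$. We call $e_1$ horizontal and $e_2$ vertical.

We shall lay out a tree of possible runs near $x_1$ and put noise only on its points. At each fork the algorithm takes the branch that the sample favors, so its position records information about the sample. The noise further along the branch uses that information to bias the sample average downward. This bias keeps the algorithm on the tree.

The first lemma keeps the branches apart. It relies on the following facts (Bombieri and Gubler 2006, Chapter 1).

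- A number field, or a function field in one variable, has absolute values $|\cdot|_v$ and weights $n_v>0$ that satisfy the product formula $\sum_vn_v\ln|y|_v=0$ for $y\neq0$, with finitely many nonzero terms.
- In a number field, only finitely many $y$ have height $\sum_vn_v\max(0,\ln|y|_v)$ below a given bound (Northcott's theorem).
- In a function field one may take $\ln|y|_v=-\operatorname{ord}_vy\in\mathbb Z$, and every nonconstant element has a zero.

**Lemma 6.** *Fix $K\ge1$. The following holds for all large integers $W$. Let $w_1,w_2,\dots>0$ satisfy*
$$w_{m+1}/w_m\in[1/K,K]\cap\{\phi^W\theta^j:j\in\mathbb Z\},$$
*and let $s=\sum_lu_lw_l$ be a finite sum with $u_l\in\{0,\pm1,\pm2\}$, not all zero. Then $s\ne0$. Moreover, for integers $i$ and $j$:*

*(i) if $|s|=\phi^iw_m$ with $1\le i<W$, then only $u_m$ is nonzero;*

*(ii) if $|s|=\theta^{-j}w_{m+1}\le\phi^Ww_m$ with $j\ge0$, then only $u_{m+1}$ is nonzero.*

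*Proof.* Scale so that $w_1=1$, and work in $\mathbb K=\mathbb Q(\phi,\theta)$. Put $\Theta_v=\ln|\phi|_v-r\ln|\theta|_v$. We first find $v$ with $\Theta_v\ne0$.

Suppose that $\mathbb K$ is a number field and all $\Theta_v$ vanish. Then $|\phi^i\theta^j|_v=|\theta|_v^{ir+j}$ for every $v$. The infinitely many distinct numbers $\phi^i\theta^j$ with $0\le ir+j\le1$ would have height at most that of $\theta$, which is impossible.

Otherwise $\mathbb K$ is a function field in one variable over $\mathbb Q$ or over $\mathbb Q(\theta)$, in which $\phi$ or $\theta$ is nonconstant. At a zero $v$ of that element, $\Theta_v\ne0$ because $r$ is irrational.

In both cases $\sum_vn_v\Theta_v=0$, so there are $v_+$ and $v_-$ with $\Theta_{v_+}>0>\Theta_{v_-}$. Below, implied constants do not depend on $W$. In the ratio $w_{m+1}/w_m=\phi^W\theta^j$ we have $j=-rW+O(1)$, so

$$\ln|w_{m+1}/w_m|_v=W\Theta_v+O(1),\qquad v=v_\pm.\tag{10}$$

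Consider a nontrivial sum of the $w_l$ with coefficients in a fixed finite subset of $\mathbb K$. For large $W$, (10) shows that its absolute value at $v_+$ is within a factor two of that of its last nonzero term. The same holds at $v_-$ for its first nonzero term. In particular the sum is not zero, and so $s\ne0$.

In cases (i) and (ii), $|s|/w_m$ is a product of $O(W)$ factors $\phi$ and $\theta$. Hence $\ln|s/w_m|_{v_\pm}=O(W)$. By (10), the first and last nonzero terms of $s$ have indices $m+O(1)$. Therefore $|s|=O(w_m)$ in the ordinary absolute value, and $i$ or $j$ is $O(1)$.

Subtracting $\pm\phi^iw_m$ or $\pm\theta^{-j}w_{m+1}$ from $s$ now gives a vanishing sum whose coefficients lie in a finite set independent of $W$. For large $W$ all its coefficients must vanish. □

**The track.** Fix $b>1/q$ and an integer $\Lambda\ge2$ with $\Lambda^b\ge8/\theta^2$. For a large integer $B_0$ put
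$$B_n=B_0\Lambda^n,\qquad\delta_n=B_n^{-b}.$$
We require $\delta_0\le\Delta_1\le B_0$. For the logarithmic rule, read $\alpha=1/2$ below. In every case $a_k$ is nondecreasing and $a_k/k^\alpha$ is eventually nonincreasing.

We prescribe a run as a sequence of *blocks*. Block $m$ begins with unsuccessful iterations until the step length equals a number $w_m$. It then makes one horizontal move of length $w_m$, followed by $W-1$ vertical moves in a common direction. Its displacement is $(\pm w_m,\pm Lw_m)$, where $L=\phi+\dots+\phi^{W-1}$. The $W$ points that it reaches form a vertical *segment*.

*Epoch* $n\ge0$ consists of $2B_n+1$ pairs of blocks. The second block of each pair has nominal size $\delta_n$. The first has nominal size $\theta\delta_n/4$, except that the opening block of the epoch has nominal size $\theta^2\delta_n/(4(2\Lambda)^\alpha)$. If block $m$ has nominal size $s$, let $w_m$ be the number of the form $\Delta_1\phi^{(m-1)W}\theta^j$, $j\in\mathbb Z$, that lies in $(\theta s,s]$.

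The ratios $w_{m+1}/w_m$ lie in an interval $[1/K,K]$ independent of $W$ and $B_0$. Fix $W\ge2$ as in Lemma 6, with $\phi^W\ge K$. Then $w_1\le\Delta_1$ and $w_{m+1}\le\phi^Ww_m$, so the prescribed step lengths are attainable. From now on, constants are deterministic and do not depend on $n$, $B_0$ or $\Delta_1$.

The directions are chosen with the help of targets $z_m$. Let $z_1=x_1+Lt_0e_2$, where $t_0\in[3\delta_0,4\delta_0]$ and $Lt_0\notin\Delta_1\mathbb Q(\phi,\theta)$. Obtain $z_{m+1}$ by moving from $z_m$ in direction $-e_1$ until $F$ has decreased by $\sum_{i=0}^{W-1}\rho(\phi^iw_m)$.

In each epoch $n\ge1$, the $2B_n$ blocks of nominal size $\theta\delta_n/4$ are *forks*. A fork may have either displacement $\pm(w_m,Lw_m)$, and its horizontal move is called a *fork move*. In every other block, both signs point toward $z_m$, with $+$ in case of a tie.

A sequence of choices at the forks defines a *route*. All routes have the same step lengths and sample sizes. The *track* is the set of points visited by routes. For a move from $x$ to $y$ of length $\Delta$, put
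$$G=F(y)-F(x)+\rho(\Delta).$$

**Proposition 7.** *For large $B_0$ the track is well defined and has the following properties.*

*(a) The routes converge uniformly to one point $z_\infty$, and $\nabla F(z_\infty)\ne0$. The diameter of the track tends to zero as $B_0\to\infty$.*

*(b) There is a constant $C_1$ such that the sum of $G$ over any consecutive moves in epoch $n$ is less than $C_1\delta_n$ in absolute value. In epoch $n$, each poll point $y$ of an iterate $x\ne x_1$ has $|F(y)-F(x)|\le C_1\delta_n$. The two options of a fork move have values of $G$ of opposite signs.*

*(c) A point of the track determines the moves that lead to it. A poll point of a route lies on the track only if it is a prescribed destination of that iteration, an earlier point of the current segment, or the option just declined at a fork move.*

*(d) From the first move to the last move of epoch $n\ge1$, the sample size is a constant $M_n\asymp a_{k_n}B_n^{b\gamma}$, where $k_n\asymp B_n$ is the iteration of the first move. Moreover $M_{n+1}=O(M_n)$ and $\delta_{n+1}M_{n+1}\ge4\delta_nM_n$.*

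*Proof.* (a) The total decrease asked of the targets is $O(\sum_nB_n\delta_n^q)=O(B_0^{1-bq})$, which tends to zero. The targets therefore exist and converge to a point $z_\infty$. They stay in a shrinking neighborhood of $x_1$, where $\partial_1F$ is bounded below by a positive constant. In epoch $n$ they move by $O(\delta_n^q)\le\theta\delta_n/8$ per block.

Let $Q$ be either the horizontal distance to the target or the vertical distance divided by $L$, measured between blocks. The first block of a pair increases $Q$ by at most $3\theta\delta_n/8$. The second replaces it by at most $\max(Q-\theta\delta_n,\delta_n)+\theta\delta_n/8$. So a pair replaces $Q$ by at most

$$\max(Q-\theta\delta_n/2,\ 2\delta_n).\tag{11}$$

Initially $Q\le4\delta_0$. For large $B_0$, induction gives $Q\le2\delta_n$ at the end of epoch $n$. Throughout that epoch the route is within $O(\delta_n)$ of its target. This proves (a).

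(b) By the definition of the targets, a sum of consecutive values of $G$ is a difference of two terms $F(x)-F(z_m)$, plus $O(\delta_n^q)$. Both terms are $O(\delta_n)$. Polls in epoch $n$, other than those from $x_1$, have length $O(\delta_n)$. At a fork move, $F$ changes by at least a constant times $w_m$, with the sign of the move, and this exceeds $\rho(w_m)$.

(c) A segment in block $m$ has horizontal offset $\sum_{l\le m}\pm w_l$ from $x_1$. Regard $x_1$ as a segment with the empty sum. By Lemma 6, different segments lie on different vertical lines. This proves the first assertion.

Polls in directions other than $\pm e_1,\pm e_2$ leave the plane of the track. A vertical poll can meet only the current segment, at its next point or at an earlier one. It remains to consider horizontal polls.

The first block moves upward. By (11), the vertical value of $Q$ is at most $t_0-\theta\delta_0/2$ after every pair, and it stays below $t_0$ within later pairs. Thus the only other track point at the height of $x_1$ is the destination of the first move. This settles the polls from $x_1$.

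A poll from the $i$th point of a segment in block $m$, with $i<W$, has length $\phi^iw_m$. If it meets another segment, Lemma 6(i) shows that the two offsets differ only in their $m$th terms. Since $\phi^i>1$, they differ by $2w_m$, so the segments are the two options of one fork. These start at the same height and run in opposite directions, which forces $i=1$.

A poll from the last point has length $\theta^{-j}w_{m+1}\le\phi^Ww_m$ with $j\ge0$. By Lemma 6(ii), it can meet only a segment whose offset extends the current one by $\pm w_{m+1}$. Then $j=0$, and the poll point is a prescribed destination.

(d) Counting successes and failures, we find that the first move of block $m$ occurs at iteration
$$1+(m-1)W(1+|r|)+\ln(\Delta_1/w_m)/|\ln\theta|.$$
The last term is $O(\ln B_n)$ in epoch $n$. Hence $k_n=(4W(1+|r|)+o(1))(B_0+\dots+B_{n-1})$ as $B_0\to\infty$, uniformly in $n\geq1$. So $k_n\asymp B_n$ and $k_{n+1}\le2\Lambda k_n$.

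The step $\Delta_{k_n}$ is the smallest so far, so $M_n:=N_{k_n}=\lceil a_{k_n}/\Delta_{k_n}^\gamma\rceil$. In the rest of the opening block,
$$\Delta_{k_n+i}=\phi^i\Delta_{k_n},\qquad a_{k_n+i}\le(1+i/k_n)^\alpha a_{k_n}\le\phi^ia_{k_n}.$$
In the other blocks of the epoch, $\Delta_k\ge(2\Lambda)^\alpha\Delta_{k_n}$ and $a_k\le(2\Lambda)^\alpha a_{k_n}$. The sample size therefore stays at $M_n$.

The formula for $M_n$ gives its order and $M_{n+1}=O(M_n)$. It also gives $M_{n+1}/M_n\ge\frac12(\theta\Lambda^b)^2\ge4\Lambda^b$. □

**The noise.** Epoch $n$ will use a function $\psi_n(\xi)$ of mean zero whose sample average is positive, and will meanwhile learn the next function $\psi_{n+1}$. A *learning scheme* consists of an integer-valued function $\psi_1$ of mean zero, the number $\mu_1=M_1$, and the following objects for each $n\ge1$:

- functions $\chi_{n,j}(\xi)\in\{-1,0,1\}$ of mean zero, $1\le j\le B_n$, where $\chi_{n,j}$ may depend on signs $s_1,\dots,s_{j-1}$;
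- a function $\psi_{n+1}(\xi)$ of mean zero, depending on $s_1,\dots,s_{B_n}$, with values in a coset of $\mathbb Z$ that does not depend on the signs;
- a number $\mu_{n+1}\in(0,M_n]$.

Put
$$Z_{n,j}=\sum_{i\le M_n}\chi_{n,j}(\xi^i),\qquad T_n(N)=\sum_{i\le N}\psi_n(\xi^i).$$
The *sample signs* of epoch $n$ are defined successively by $s_j=1$ if $Z_{n,j}\ge0$, and $s_j=-1$ otherwise. Let $\mathcal G$ be the event that $\psi_1(\xi^i)=1$ for all $i\le M_1$ and that, with the sample signs,

$$0.8\mu_{n+1}\le T_{n+1}(N)\le1.2\mu_{n+1}\qquad(n\ge1,\ M_n\le N\le M_{n+1}).\tag{12}$$

**Proposition 8.** *Let $B_0$ be large. Let $H$ exceed a sufficiently large constant and satisfy*

$$H\delta_1\ge\max_{\|y-x_1\|\le\Delta_1}|F(y)-F(x_1)|.\tag{13}$$

*Put $A_0=0$ and $A_n=H\delta_nM_n/\mu_n$ for $n\ge1$. For every learning scheme there is a noise of mean zero such that, on $\mathcal G$, Algorithm 1 follows a route. The noise vanishes off the track, and at the points reached in epoch $n$ it satisfies*

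$$|\varepsilon|\le C(A_n|\psi_n|+A_{n+1}|\psi_{n+1}|+\delta_n),\tag{14}$$

*where the signs in $\psi_n$ and $\psi_{n+1}$ are fixed for each point.*

*Proof.* We define the noise along each route, without reference to the sample. By Proposition 7(c), the definitions do not conflict. In epoch $n\ge1$, let $s_1,\dots,s_{B_n}$ be the signs of the last $B_n$ fork moves of the route. These signs specify $\chi_{n,j}$ and $\psi_{n+1}$. Put $\lambda_n=\delta_n/B_n$.

*Definition.* At the $i$th point of the last block of any epoch $n\ge0$, put

$$\varepsilon=-(W+i)A_{n+1}\psi_{n+1}.\tag{15}$$

Put $\varepsilon(x_1,\cdot)=-H\delta_1\psi_1$. For a move from $x$ to $y$ in epoch 0, outside its last block, put $\varepsilon(y,\cdot)=\varepsilon(x,\cdot)-(G+\lambda_0)\psi_1$.

For a move in epoch $n\ge1$, outside its last block, put

$$\varepsilon(y,\cdot)=\varepsilon(x,\cdot)-\frac{M_ng}{t}\,\psi_n-\chi,\tag{16}$$

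where $g$, $t$ and $\chi$ are chosen in two phases. Let $\mathcal Z$ be the coset of $\mathbb Z$ that contains all possible values of $T_n(M_n)$.

The first phase ends with the $B_n$th fork move and performs a search for $T_n(M_n)$. The route carries a closed interval $I$, initially $[0.8\mu_n,1.2\mu_n]$. Let $t\notin\mathcal Z$ be a point of its middle third, and let $\omega=|I|/(0.8\mu_n)\le1/2$. Take $\chi=0$, and
$$g=G\ \text{ at a fork move},\qquad g=G+2\omega C_1\delta_n\ \text{ at other moves}.$$
After a fork move, keep the part of $I$ above $t$ if $G>0$, and the part below $t$ if $G<0$.

At the end of this phase $|I|\le M_n(2/3)^{B_n}<1$. In the second phase, $t$ is fixed at the point $t^*$ of $I\cap\mathcal Z$, or at any $t^*\in I$ if there is none. At the $j$th remaining fork move take
$$g=G+\frac{s_j\lambda_n}{2M_n},\qquad\chi=s_j\lambda_n\chi_{n,j}.$$
At other moves take $g=G+\lambda_n$ and $\chi=0$.

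*Size.* The number $t^*$ lies in all the intervals of its epoch. So $|G-gt^*/t|$ is at most $4\omega C_1\delta_n$ in the first phase and at most $\lambda_n$ in the second. In the first phase a fork move occurs every $2W$ moves and multiplies $\omega$ by at most $2/3$. The second phase has $O(B_n)$ moves.

By Proposition 7(b), the partial sums of $gt^*/t$ are therefore $O(\delta_n)$. Hence, before the last block of epoch $n\geq1$,

$$\varepsilon=-\big(2W+O(1/H)\big)A_n\psi_n+\varepsilon',\qquad|\varepsilon'|\le\delta_n.\tag{17}$$

Before the last block of epoch 0, $\varepsilon=-(H\delta_1+O(\delta_0))\psi_1$. This proves (14). At every point the noise is a fixed linear combination of functions of mean zero, so it has mean zero.

*The run.* Assume $\mathcal G$. We show by induction that each prescribed failure has no acceptable poll point, and that each prescribed success has exactly one, which continues a route. Call $F(x)-\bar F^N(x)$ the *depth* of $x$ at the current sample size $N$. A move is acceptable exactly when it increases the depth by more than $G$.

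In epoch 0 the sample average of $\psi_1$ is one, whatever the sample size. Moves before the last block increase the depth by $G+\lambda_0$, and moves in the last block increase it by at least $H\delta_1$. All are acceptable. The depth stays above $C_1\delta_0$.

Let $n\ge1$ and $T=T_n(M_n)$. By $\mathcal G$ and the induction hypothesis, $T$ lies in the initial interval $I$. For a move governed by (16),
$$X:=\bar F^{M_n}(y)-\bar F^{M_n}(x)+\rho(\Delta)=G-\frac{gT}{t}-\frac1{M_n}\sum_{i\le M_n}\chi(\xi^i),$$
and the move is acceptable exactly when $X<0$.

- At a fork move of the first phase, $X=G(1-T/t)$. Exactly one option is acceptable, and it keeps $T$ in $I$.
- At other moves of that phase, $|1-T/t|\le\omega$ and $T/t\ge1/2$. So $X\le\omega|G|-\omega C_1\delta_n<0$.
- In the second phase $t=T$. At a fork move, $X=-s_j\lambda_n(Z_{n,j}+\frac12)/M_n$, so only the sample sign is acceptable. At other moves $X=-\lambda_n$.

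By (17), the depth during these moves lies in $[WH\delta_n,3WH\delta_n]$ when $H$ is large.

The route has followed the sample signs, so (12) applies to (15). For $M_n\le N\le M_{n+1}$, the $i$th point of the last block has depth $(W+i)u$, where
$$u=A_{n+1}T_{n+1}(N)/N\ge0.8H\delta_{n+1}M_{n+1}/N.$$
At $N=M_n$, Proposition 7(d) gives $u\ge3.2H\delta_n$. Each move of the last block thus increases the depth by at least $3.2H\delta_n$ and is acceptable.

It remains to reject the other poll points, which Proposition 7(c) classifies. Points off the track have depth zero and are rejected by Proposition 7(b), or by (13) at $x_1$. An option just declined at a fork has a larger sample average than the option taken. An earlier point of the current segment has a larger sample average than the current point, as long as these averages have not changed.

The averages on a segment can change only while the next epoch, say $n+1$, contracts the step for its first move. During those iterations, including that of the move, the current point is deeper than the earlier points of its segment, and than points off the track, by at least $0.8H\delta_{n+1}$. This exceeds $C_1\delta_{n+1}$, so those points are rejected too. □

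**Theorem 9.** *Let $\ln\phi/\ln\theta$ be irrational, and apply Algorithm 1 with coordinate search in dimension $p\ge2$. Let $F$ satisfy A1, and let $\nabla F(x_1)\ne0$, $\Delta_1>0$ and $0<\beta<1$. In each case below there is a noise of mean zero such that, with probability at least $1-\beta$, all iterates stay within distance $\beta$ of $x_1$ and converge to a nonstationary point. This holds for every way of choosing in Step 2(i).*

*(a) If (3) fails, or the logarithmic rule is used, the noise can be taken bounded.*

*(b) For arbitrary $\alpha\ge0$ and $\gamma\ge2$, the noise can be taken to satisfy A3.*

*Proof.* By Propositions 7 and 8, it suffices to give learning schemes with $P(\mathcal G)\ge1-\beta$ for large $B_0$, and to bound (14). The components of $\xi$ introduced below are independent. They can all be generated from one uniform variable.

Let $U_0$ be uniform on $\{1,\dots,J\}$ and put $\psi_1=1-J\,\mathbf 1\{U_0=1\}$. With $J\ge2M_1/\beta$, the first requirement of $\mathcal G$ fails with probability at most $\beta/2$.

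(a) If $\gamma=2$, take $b=1$. If $\gamma>2$, the failure of (3) gives $1/q<(1-\alpha)/(\gamma-2)$, and we take $b$ slightly below the latter number. In both cases
$$b>1/q,\qquad\alpha+b(\gamma-2)\le1,\qquad M_n\ge B_n.$$
For $\gamma>2$, the last inequality holds for large $B_0$ because $\alpha+b\gamma$ is close to $1+2b$.

Let $U_n$ be uniform on $\{1,\dots,B_n\}$ and let $\zeta_n$ be a uniform sign. Put
$$\chi_{n,j}=\zeta_n\mathbf 1\{U_n=j\},\qquad\psi_{n+1}=\sum_js_j\chi_{n,j}\in\{-1,1\},\qquad\mu_{n+1}=E\sum_j|Z_{n,j}|.$$
With $v=M_n/B_n\ge1$ we have $EZ_{n,j}^2=v$ and $EZ_{n,j}^4\le4v^2$. Hölder's inequality gives $E|Z_{n,j}|\ge\sqrt v/2$, so
$$\tfrac12\sqrt{B_nM_n}\le\mu_{n+1}\le M_n.$$

With the sample signs, $T_{n+1}(M_n)=\sum_j|Z_{n,j}|$. Changing one observation changes this sum by at most 2. By McDiarmid's bounded differences inequality, it differs from $\mu_{n+1}$ by more than $\mu_{n+1}/10$ with probability at most $2\exp(-\mu_{n+1}^2/(200M_n))$.

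Given the first $M_n$ observations, the later terms of $T_{n+1}(N)$ are independent uniform signs, to which (4) applies with $\sigma=1$. So (12) fails for a given $n$ with probability at most
$$4\exp\big(-\mu_{n+1}^2/(200M_{n+1})\big)\le4e^{-B_n/C}.$$
The sum over $n$ is below $\beta/2$ for large $B_0$. Finally, for $n\ge1$,

$$A_{n+1}\le CH\delta_n\sqrt{M_n/B_n}\le CH\,B_n^{(\alpha+b(\gamma-2)-1)/2},\tag{18}$$

so the noise is bounded.

(b) Take $b=1$. Let $(\zeta_{n,1},\dots,\zeta_{n,B_n})$ be a uniform sign vector, which we call the label of the observation. Put $\mu_{n+1}=1$ and
$$\chi_{n,j}=\zeta_{n,j}\mathbf 1\{\zeta_{n,l}=s_l\text{ for }l<j\},\qquad\psi_{n+1}=\mathbf 1\{\zeta_{n,l}=s_l\text{ for all }l\}-2^{-B_n}.$$

The sample sign $s_j$ is a majority value of $\zeta_{n,j}$ among those of the first $M_n$ observations that match $s_1,\dots,s_{j-1}$. So at least one of these observations has label $(s_1,\dots,s_{B_n})$.

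Outside an event of probability at most $M_{n+1}^22^{-B_n}$, the first $M_{n+1}$ labels are distinct. Then $T_{n+1}(N)=1-N2^{-B_n}$ for $M_n\le N\le M_{n+1}$. Since $M_{n+1}$ is polynomial in $B_n$, (12) holds for all $n$ with probability at least $1-\beta/2$ when $B_0$ is large.

For fixed signs and $j\ge1$ we have $E|\psi_{n+1}|^j\le2^{1-B_n}$, while $A_{n+1}$ is polynomial in $B_n$. So (14) gives A3. □

When $a_k=ck^\alpha$ with $\alpha>0$, Proposition 2 shows that fresh samples give convergence on these same problems. If $F$ is bounded, the examples also satisfy Assumptions A1–A4 of Kim and Zhang (2010). Under those assumptions, therefore, neither rule in (2) guarantees convergence with reuse. Their convergence theorem is not contradicted, because it defines the sample sizes through error probabilities and not by (2).

Except at one pair of exponents, the failure cannot be ruled out by taking $c$ large relative to the noise.

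**Corollary 10.** *In the setting of Theorem 9(a), exclude the case $(\alpha,\gamma)=(1,2)$, and let $\sigma>0$. For every sufficiently small $\Delta_1$ there is a noise of mean zero, continuous in $x$ and bounded by $\sigma$, for which the iterates converge to a nonstationary point with positive probability.*

*Proof.* Take $B_0=\lceil\Delta_1^{-1/b}\rceil$ and $J=2$. Then (13) holds with $H$ independent of $\Delta_1$, and independence gives $P(\mathcal G)\ge2^{-M_1-1}$. The exponent in (18) is now negative. So the bound (14) is uniformly below $\sigma$ for small $\Delta_1$, and it tends to zero as $n\to\infty$.

The iterates and poll points of all routes accumulate only at $z_\infty$. By the choice of $t_0$, $z_\infty$ is not one of them. Surround them by disjoint closed balls that avoid $z_\infty$ and have radii tending to zero. Extend the noise over each ball by a continuous bump function equal to one at the center, and by zero elsewhere. The run on $\mathcal G$ is unchanged. The noise is continuous at $z_\infty$ because its amplitude tends to zero there. □

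## 6 CONCLUSIONS

For coordinate search with a reused sample, incommensurable step factors and $p\ge2$, condition (3) is necessary and sufficient for the convergence guarantee under A1 and A2. Under A1 and A3 no rule of the form considered suffices. Commensurable factors limit what the iterate can record about the sample, and under A1 and A2 they allow every $\alpha>0$ in the first rule of (2).

The counterexamples use exact arithmetic, and we make no claim of failure for Lipschitz sample paths. Necessity in dimension one, and the behavior of the logarithmic rule with commensurable factors, are not settled here.
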